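\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\bk}{\mathbf k}
\newcommand{\one}{\mathbf 1}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{The optimal mean-square decay rate of multidimensional Markov-jump hyperbolic systems under full boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study first-order hyperbolic systems in a bounded domain of $\R^d$ whose coefficients are constant in space and switch according to a finite Markov chain. The jumps may have any size, and the principal parts of different modes need not commute. We assume that each mode has smooth characteristic families with distinct group velocities, that the domain is strictly star-shaped, and that the control acts on the whole boundary. We prove that the infimum of the mean-square exponential rates achievable by nonanticipative controls equals the growth rate of an explicit radiative transfer equation with absorbing boundary. This gives a necessary and sufficient condition for stabilizability, in which the lower-order couplings between different families play no role. Every rate above the optimum is achieved by a linear feedback that observes the mode and samples the state. The criterion is evaluated for transport equations coupled with distributed Markov-jump ODEs and for acoustic waves.
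\end{abstract}

\maketitle

\section{Introduction}

This paper determines how fast a hyperbolic system with Markov-jump coefficients can be driven to zero in mean square when its whole boundary is actuated. The space dimension is arbitrary, and the modes need not be close to each other.

Markov-jump hyperbolic systems describe traffic and other transport processes whose operating regime changes at random times. In one space dimension, sufficient stability conditions in the form of matrix inequalities were given in \cite{WWL,ZP}. A second approach applies a backstepping controller designed for a nominal plant, and requires the random coefficients to be close to the nominal ones \cite{APK,ZYAP}. Lyu, Biccari and Wang \cite{LBW} develop it for PDE--ODE systems with kernels approximated by a neural operator, and they name multidimensional PDEs and stochastic ODE matrices as the next problems. The recent treatment of input delays in \cite{ZCYL} also rests on a small mismatch. These conditions are sufficient only. When they fail, one does not know whether a better controller exists.

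The available multidimensional results concern other settings. For deterministic systems, there are Lyapunov designs under structural inequalities \cite{HT} and backstepping designs for collinear velocities \cite{Bel}. For It\^o systems, exact controllability is known with an additional control that acts in the diffusion term throughout the domain \cite{LLWY,LZ}. Here there is no interior control, and the randomness enters the principal part. We know of no earlier necessary and sufficient stabilizability condition for Markov-jump hyperbolic systems in several dimensions.

Two effects have to be understood. At high frequency, each jump splits a wave packet among the characteristic families of the new mode. The pieces may gain energy and remain in the domain, and their phases are random, so a causal control cannot cancel them. At low frequency, the couplings may produce arbitrarily fast instabilities that also depend on future jumps. We show that the first effect is an obstruction and the second is not. The reason is that any state in a bounded domain can be represented by a function whose spectrum lies almost entirely where the couplings are ineffective.

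Our contributions are the following. They hold for coefficients that are constant in space and satisfy Assumption~\ref{ass}.
\begin{itemize}
\item In a strictly star-shaped domain, the optimal mean-square rate equals the growth rate $\gamma(\Omega)$ of the kinetic equation \eqref{eq:kinetic} (Theorem~\ref{thm:main}). In a general bounded domain, it lies between the kinetic rates of inner and outer approximations.
\item The upper bound comes from an explicit linear controller. Its gain operator is the same for all modes, and the current mode enters only through an internal copy of the plant. The lower bound holds for all nonanticipative controls, including nonlinear and learned ones.
\item We compute the rate for two classes of systems. Transport equations with distinct velocities that cannot trap a particle, coupled with a distributed ODE, have the same optimal rate as the uncoupled Markov-jump ODE. For damped acoustic waves with two impedances in a convex domain, we find the exact critical diameter.
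\end{itemize}
The setting of \cite{LBW} has one actuated end and a lumped ODE at the other end. Our positive result does not cover that configuration.

Several ideas in the proofs are classical. Controlling by extension to the whole space goes back to Russell \cite{Rus} and Littman \cite{Lit}. Obstructions carried by rays go back to Ralston \cite{Ral} and Bardos, Lebeau and Rauch \cite{BLR}, and the formula for the decay rate of damped waves in \cite{Leb} is a model for our statement. Radiative transfer equations for waves in random media are derived in \cite{RPK}, and energy growth in randomly time-varying media is studied in \cite{CCPS}. We also use Kovrijkine's form of the Logvinenko--Sereda theorem \cite{Kov}, a known tool in parabolic control \cite{EV}.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:rays} introduces the kinetic model. Section~\ref{sec:design} constructs the controller. Section~\ref{sec:analysis} states and proves the main theorem. Section~\ref{sec:examples} treats the examples, and Section~\ref{sec:conclusions} lists open problems.

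\textbf{Notation:} The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. The Fourier transform $f\mapsto\hat f$ is unitary, $D=-\ii\nabla$, and $\jb{s}=(1+|s|^2)^{1/2}$. We write $B_\varepsilon$ for the open ball of radius $\varepsilon$ about the origin, $G_\varepsilon=G+B_\varepsilon$, and $G\Subset G'$ if $\overline G$ is a compact subset of $G'$. Functions on a domain are extended by zero. The symbol $\E_i$ denotes expectation when the initial mode is $i$.

\section{Problem formulation}\label{sec:problem}

Let $\alpha(t)\in\{1,\dots,r\}$ be a right-continuous homogeneous Markov chain with respect to a filtration $(\mathcal F_t)$. Its transition rates are $q_{ij}\ge0$ for $i\ne j$, and $q_i=\sum_{j\ne i}q_{ij}$. In a bounded open set $\Omega\subset\R^d$ we consider
\begin{equation}\label{eq:plant}
\partial_ty+\sum_{\nu=1}^dA^\nu_{\alpha(t)}\partial_{x_\nu}y=\Sigma_{\alpha(t)}y,\qquad y(0)=y_0\in L^2(\Omega;\C^n),
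\end{equation}
where $A_i^\nu$ and $\Sigma_i$ are real $n\times n$ matrices. Put $A_i(\xi)=\sum_\nu\xi_\nu A_i^\nu$.

\begin{assumption}\label{ass}
For each mode $i$ and $\xi\in\R^d\setminus\{0\}$,
\[
A_i(\xi)=\sum_{k=1}^{K_i}\lambda_{ik}(\xi)\Pi_{ik}(\xi).
\]
The $\lambda_{ik}$ are real, smooth and positively homogeneous of degree $1$. The $\Pi_{ik}$ are nonzero projections, smooth and positively homogeneous of degree $0$, with $\sum_k\Pi_{ik}=I$ and $\Pi_{ik}\Pi_{il}=0$ for $k\ne l$. The group velocities $v_{ik}=\nabla\lambda_{ik}$ satisfy $v_{ik}(\xi)\ne v_{il}(\xi)$ for $k\ne l$.
\end{assumption}

By Euler's identity $\lambda_{ik}(\xi)=\xi\cdot v_{ik}(\xi)$, distinct eigenvalues have distinct group velocities. Hence the assumption holds for all symmetrizable systems with constant multiplicities, such as the linearized Euler equations and the isotropic Maxwell equations. It also holds for diagonal transport systems, although their eigenvalues cross when $d\ge2$. Zero velocities are allowed, and no relation between different modes is imposed.

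Since the whole boundary is actuated, we follow the usual practice of not fixing a boundary condition; see \cite[Section 6.2]{Cor}. The control is read off from the trajectory, as explained in Remark~\ref{rem:control}.

\begin{definition}\label{def:rate}
A \emph{controlled trajectory} is an adapted process with continuous paths in $L^2(\Omega;\C^n)$ that solves \eqref{eq:plant} in the sense of distributions in $\Omega\times(0,\infty)$. A rate $\omega\in\R$ is \emph{achievable} if there is $C$ such that, for every $y_0$ and $i$, some controlled trajectory satisfies
\begin{equation}\label{eq:rate}
\E_i\|y(t)\|^2\le Ce^{\omega t}\|y_0\|^2,\qquad t\ge0.
\end{equation}
The \emph{optimal rate} $\omega^*(\Omega)$ is the infimum of the achievable rates. The system is \emph{mean-square exponentially stabilizable} if $\omega^*(\Omega)<0$.
\end{definition}

We call $\Omega$ \emph{strictly star-shaped} if, for some choice of the origin, $\Omega\Subset z\Omega$ for all $z>1$. Every bounded convex domain has this property.

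\section{Rays and the kinetic model}\label{sec:rays}

\subsection{The kinetic growth rate}

Fix a direction $\theta\in\mathbb S^{d-1}$, and put $\Sigma_{ik}=\Pi_{ik}(\theta)\Sigma_i\Pi_{ik}(\theta)$. Suppose that on $[t',t]$ the chain visits the modes $i_0,\dots,i_m$, for durations $t_0,\dots,t_m$. A \emph{ray} is a sequence of labels $\bk=(k_0,\dots,k_m)$ with $1\le k_j\le K_{i_j}$. It starts at the origin and moves with velocity $v_{i_jk_j}(\theta)$ during the $j$-th sojourn. We denote its position at time $\sigma$ by $s_\bk(\sigma)$, its endpoint by $s_\bk$, and the curve it traces by $\Gamma_\bk$. Its \emph{amplitude} is the matrix
\[
a_\bk=\big(\Pi_{i_mk_m}e^{t_m\Sigma_{i_mk_m}}\big)\cdots\big(\Pi_{i_0k_0}e^{t_0\Sigma_{i_0k_0}}\big).
\]
If two rays are joined at a time that is not a jump time, the product of their amplitudes is the amplitude of the joined ray when the labels agree there, and is zero otherwise.

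Let $G$ be bounded and open. For bounded Borel matrix functions $h=(h_i(x,\theta))_{i\le r}$ on $G\times\mathbb S^{d-1}$, define
\begin{equation}\label{eq:semigroup}
(\mathcal S_G(t)h)_i(x,\theta)=\E_i\sum_\bk\one_{\{x+\Gamma_\bk\subset G\}}\,a_\bk^*\,h_{\alpha(t)}(x+s_\bk,\theta)\,a_\bk,
\end{equation}
where the sum runs over the rays on $[0,t]$. The Markov property gives $\mathcal S_G(t+t')=\mathcal S_G(t)\mathcal S_G(t')$. Conditioning on the first jump shows that the blocks $h_{ik}=\Pi_{ik}^*(\mathcal S_G(t)h)_i\Pi_{ik}$ form the mild solution of
\begin{equation}\label{eq:kinetic}
\partial_th_{ik}=v_{ik}\cdot\nabla_xh_{ik}+\Sigma_{ik}^*h_{ik}+h_{ik}\Sigma_{ik}-q_ih_{ik}+\sum_{j\ne i}q_{ij}\sum_{l}\Pi_{ik}^*h_{jl}\Pi_{ik},
\end{equation}
with $h_{ik}=0$ where the velocity $v_{ik}$ leaves $G$. This is a deterministic radiative transfer equation in backward form, with $\theta$ as a parameter. We set
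\begin{equation}\label{eq:gamma}
N_G(t)=\sup_{i,\,x\in G,\,\theta,\,|e|=1}\ \E_i\sum_\bk\one_{\{x+\Gamma_\bk\subset G\}}|a_\bk e|^2,
\qquad
\gamma(G)=\lim_{t\to\infty}\frac1t\log N_G(t).
\end{equation}
Since $\mathcal S_G(t)$ preserves positive semidefiniteness, $N_G$ is submultiplicative and $N_G(t)\le\|\mathcal S_G(t)\|\le2N_G(t)$. Thus the limit exists in $[-\infty,\infty)$ and is the growth rate of \eqref{eq:kinetic}. It is nondecreasing in $G$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:cont}
If $\Omega$ is strictly star-shaped, then $\gamma(z\Omega)\to\gamma(\Omega)$ as $z\to1$.
\end{lemma}

\subsection{Geometric optics and dephasing}

Let $\mathcal D$ be the finite family consisting of the function $|\xi|$ and of all the gaps $\lambda_{ik}-\lambda_{il}$ with $k<l$. Define
\[
g(\xi)=\min_{\varphi\in\mathcal D}|\varphi(\xi)|,\qquad g(0)=0.
\]
This function is Lipschitz and homogeneous of degree $1$. It is positive almost everywhere, because each $\varphi\in\mathcal D$ has a nonvanishing gradient.

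We now fix a horizon $T$ and let $0\le t'\le t\le T$. Constants may depend on $T$, and $m$ denotes the number of jumps in the interval under consideration. Note that $\E_iC^m<\infty$ for every $C$.

Let $\Phi(t,t')$ be the random propagator of \eqref{eq:plant} in the whole space $\R^d$. For $\xi\ne0$, put
\[
\Phi_\xi(t,t')u=\sum_\bk a_\bk\,u(\cdot-s_\bk),\qquad \|u\|_\xi=\|\jb{D-\xi}^2u\|,
\]
where the sum runs over the rays on $[t',t]$ with direction $\theta=\xi/|\xi|$.

\begin{lemma}\label{lem:GO}
The operators $\Phi(t,t')$ and $\Phi_\xi(t,t')$ are bounded by $C^{m+1}$ for both norms $\|\cdot\|$ and $\|\cdot\|_\xi$, and
\[
\|(\Phi-\Phi_\xi)u\|+\|(\Phi-\Phi_\xi)^*u\|\le\frac{C^{m+1}}{\jb{g(\xi)}}\|u\|_\xi.
\]
The constant does not depend on $\xi$.
\end{lemma}

\begin{proof}
Both operators are Fourier multipliers, with one factor for each sojourn. By telescoping, it suffices to prove that, in a fixed mode and for $0\le t\le T$,
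\begin{equation}\label{eq:symbol}
e^{t(-\ii A(\xi+\eta)+\Sigma)}=\sum_ke^{-\ii t(\xi+\eta)\cdot v_k(\xi)}\,\Pi_ke^{t\Pi_k\Sigma\Pi_k}+O\Big(\frac{\jb\eta^2}{\jb{g(\xi)}}\Big),
\end{equation}
where $\Pi_k=\Pi_k(\xi)$. The exponential and the sum are uniformly bounded, since $e^{-\ii tA}=\sum_ke^{-\ii t\lambda_k}\Pi_k$ is. We may therefore assume that $g(\xi)$ is large and that $|\eta|\le c\,g(\xi)$ with $c$ small.

For $\eta=0$, put
\[
\Sigma'=\sum_k\Pi_k\Sigma\Pi_k,\qquad Y=\sum_{k\ne l}\frac{\Pi_k\Sigma\Pi_l}{\ii(\lambda_k-\lambda_l)}=O(1/g(\xi)).
\]
Then $\ii[A,Y]=\Sigma-\Sigma'$, and so
\[
(-\ii A+\Sigma)(I+Y)-(I+Y)(-\ii A+\Sigma')=\Sigma Y-Y\Sigma'=O(1/g(\xi)).
\]
Duhamel's formula gives \eqref{eq:symbol} for $\eta=0$. For general $\eta$, apply this case at $\xi+\eta$, where $g(\xi+\eta)\ge g(\xi)/2$. Then use
\[
\lambda_k(\xi+\eta)=(\xi+\eta)\cdot v_k(\xi)+O(|\eta|^2/|\xi|),\qquad \Pi_k(\xi+\eta)=\Pi_k(\xi)+O(|\eta|/|\xi|),
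\]
together with $|\xi|\ge g(\xi)$.
\end{proof}

We call a pair of rays $(\bk,\bk')$ along the same mode path \emph{crossed} if $\bk\ne\bk'$ and $k_m=k_m'$. The next lemma says that such pairs do not interfere on average.

\begin{lemma}\label{lem:dephasing}
For each mode sequence with $m$ jumps and each crossed pair, let $F_{\bk\bk'}$ be a function of the durations with values in a Hilbert space. Suppose that its supremum norm and Lipschitz constant are at most $C_1^{m+1}\Lambda$. Then, for rays with direction $\xi/|\xi|$,
\[
\Big\|\E_i\sum_{\rm crossed}e^{\ii\xi\cdot(s_{\bk'}-s_\bk)}F_{\bk\bk'}\Big\|\le\frac{C\Lambda}{\jb{g(\xi)}},
\]
where $C$ depends only on $C_1$, $T$ and the system.
\end{lemma}

\begin{proof}
The bound $C\Lambda$ is clear, so let $g(\xi)\ge1$. Crossed pairs require $m\ge1$. Fix a mode sequence and a crossed pair, and use $t_0,\dots,t_{m-1}$ as coordinates on the simplex $\sum_{j=0}^mt_j=t-t'$. The law of the path has the smooth density
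\begin{equation}\label{eq:density}
\prod_{j<m}q_{i_ji_{j+1}}\exp\Big(-\sum_{j\le m}q_{i_j}t_j\Big).
\end{equation}
Since the last labels agree,
\[
\xi\cdot(s_{\bk'}-s_\bk)=\sum_{j<m}\big(\lambda_{i_jk_j'}(\xi)-\lambda_{i_jk_j}(\xi)\big)t_j.
\]
At least one coefficient in this sum has modulus at least $g(\xi)$. Integrate by parts in the corresponding variable, and then integrate over the other ones. This gives the bound $C^{m+1}\Lambda/\big((m-1)!\,g(\xi)\big)$. There are at most $r^m$ mode sequences and $n^{2m+2}$ pairs, so these bounds can be summed over $m$.
\end{proof}

We will use that $a_\bk$ and $s_\bk(\sigma)$ are bounded and Lipschitz in the durations, with constants $C^{m+1}$, uniformly in $\sigma$ and $\theta$.

\section{Controller design}\label{sec:design}

Geometric optics is accurate only where $g$ is large. This excludes low frequencies, and also the directions in which two eigenvalues cross. We construct a filter of arbitrarily short range that suppresses these frequencies and loses no information on $L^2(\Omega)$.

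We use the following theorem of Kovrijkine \cite{Kov}. Suppose that a measurable set $S\subset\R^d$ occupies at least half of every axis-parallel cube of side $a$. If $p\in L^2$ is supported in a cube of side $b$, then
\begin{equation}\label{eq:kov}
\|\hat p\|_{L^2(S)}\ge e^{-C_d(1+ab)}\|p\|,
\end{equation}
where $C_d$ depends only on $d$.

\begin{lemma}\label{lem:filter}
For all $\varepsilon,\delta>0$ there is a bounded, real, even function $\mu$ such that the convolution kernel of $M=\mu(D)$ is supported in $B_\varepsilon$ and, for some $c>0$ and all $p\in L^2(\Omega)$,
\begin{equation}\label{eq:filter}
\|Mp\|\ge c\|p\|,\qquad \int_{\R^d}\frac{|\widehat{Mp}(\xi)|^2}{\jb{g(\xi)}}\,d\xi\le\delta\|Mp\|^2.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a multiplier that vanishes at the crossings.} Put
\[
\mu_1(\xi)=\prod_{\varphi\in\mathcal D}\Big(1-\frac{\sin\varphi(\xi)}{\varphi(\xi)}\Big).
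\]
This function is even, because $A_i(-\xi)=-A_i(\xi)$. It satisfies $0\le\mu_1\le C\min(1,g^2)$, and $\mu_1\ge c_0>0$ on $\{g\ge1\}$.

We claim that $\mu_1$ extends to an entire function of exponential type. This is clear for the factor $\varphi=|\xi|$. For a mode $i$, let $P_i(\lambda,\xi)$ be the product of the distinct irreducible factors of $\det(\lambda I-A_i(\xi))$, normalized to be monic in $\lambda$. For almost every real $\xi$ its roots are simple and are the $\lambda_{ik}(\xi)$. Hence $P_i=\prod_k(\lambda-\lambda_{ik})$ for real $\xi\neq 0$. The product of the factors of $\mu_1$ that belong to mode $i$ is a symmetric entire function of the roots of $P_i$, so it is entire in $\xi$. For complex $\xi$, the roots are eigenvalues of $A_i(\xi)$ and are therefore $O(|\xi|)$. This proves the claim.

Since $\mu_1$ is bounded on $\R^d$, the Paley--Wiener--Schwartz theorem shows that the kernel of $\mu_1(D)$ is supported in some ball $B_{r_1}$.

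\emph{Step 2: the set $\{g\ge1\}$ is thick.} Let $\varphi\in\mathcal D$. Its gradient is continuous, homogeneous of degree $0$ and nonzero. So we can cover $\R^d\setminus\{0\}$ by finitely many convex open cones, on each of which a fixed directional derivative of $\varphi$ is bounded below by a positive constant. A line in that direction meets the cone in an interval, on which $\{|\varphi|<1\}$ has bounded length. By Fubini's theorem, $\{g<1\}$ has measure at most $Ca^{d-1}$ in every cube of side $a$.

Fix $a$ so large that $\{g\ge1\}$ occupies half of every such cube. By homogeneity, $\{g\ge\Lambda\}$ then occupies half of every cube of side $\Lambda a$, for each $\Lambda>0$.

\emph{Step 3: a high power.} For an integer $\ell\ge1$, let
\[
\mu(\xi)=\mu_1\Big(\frac{\varepsilon\xi}{r_1\ell}\Big)^\ell.
\]
The kernel of $\mu(D)$ is supported in $B_\varepsilon$. We have $\mu\ge c_0^\ell$ on $\{g\ge r_1\ell/\varepsilon\}$. By Step 2 and \eqref{eq:kov},
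\[
\|Mp\|\ge c_1^\ell\|p\|,\qquad p\in L^2(\Omega),
\]
with $c_1>0$ independent of $\ell$. On $\{g\le R\}$ we have $\mu\le(CR^2/\ell^2)^\ell$, with $C$ independent of $\ell$ and $R$. Therefore
\[
\int\frac{|\widehat{Mp}|^2}{\jb g}\,d\xi\le\Big[\frac1R+\Big(\frac{CR^2}{c_1\ell^2}\Big)^{2\ell}\Big]\|Mp\|^2.
\]
Take $R=2/\delta$, and then take $\ell$ large.
\end{proof}

Let $M$ act componentwise. By \eqref{eq:filter}, the self-adjoint operator $Pp=(M^2p)|_\Omega$ is coercive on $L^2(\Omega;\C^n)$. We define the gain operator and a norm by
\begin{equation}\label{eq:gain}
\mathcal L=MP^{-1}:L^2(\Omega;\C^n)\to L^2(\R^d;\C^n),\qquad \|y\|_*=\|\mathcal Ly\|.
\end{equation}
Then $(M\mathcal Ly)|_\Omega=y$, so $\|\cdot\|_*$ is equivalent to the $L^2(\Omega)$ norm. Moreover,
\begin{equation}\label{eq:minimal}
(Mf)|_\Omega=y\quad\Longrightarrow\quad\|y\|_*\le\|f\|.
\end{equation}
Indeed, $\|y\|_*^2=(P^{-1}y,y)=(P^{-1}y,Mf)=(\mathcal Ly,f)\le\|y\|_*\|f\|$.

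Now let $G$ be a bounded open set with $\Omega\Subset G$. Choose $\varepsilon$ with $\Omega_{3\varepsilon}\subset G$, and a cutoff $\chi\in C_c^\infty(\Omega_{2\varepsilon})$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega_\varepsilon$. Choose a step $\tau>0$ with $\tau\max_{i,k,\theta}|v_{ik}(\theta)|\le\varepsilon$. The sampling period $T=J\tau$, with $J$ an integer, and the parameter $\delta$ of the filter will be fixed in Section~\ref{sec:analysis}. The controller has an internal state $f(t)\in L^2(\R^d;\C^n)$ and works as follows.
\begin{enumerate}
\item At each time $t\in T\mathbb N$, including $t=0$, measure $y(t)$ and reset $f(t)=\mathcal Ly(t)$.
\item Let $f$ evolve by \eqref{eq:plant} in $\R^d$, with the current mode. Multiply it by $\chi$ at each time in $\tau\mathbb N$.
\item Apply the boundary values of $Mf(t)$ to the plant, so that $y(t)=(Mf(t))|_\Omega$.
\end{enumerate}
The scalar operator $M$ commutes with the propagators. The cutoffs do not change $Mf$ in $\Omega$, because $M$ has range less than $\varepsilon$. The resets do not change it either. Hence $y$ is a controlled trajectory, and it is real when $y_0$ is real. Over one period, the internal state is mapped by
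\begin{equation}\label{eq:Psi}
\Psi=\chi\,\Phi(T,T-\tau)\,\chi\cdots\chi\,\Phi(\tau,0)\,\chi.
\end{equation}

\section{Mean-square analysis and the optimal rate}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\Omega\subset\R^d$ be bounded and open. Then
\begin{equation}\label{eq:bounds}
\sup_{G\Subset\Omega}\gamma(G)\le\omega^*(\Omega)\le\inf_{G\Supset\Omega}\gamma(G),
\end{equation}
where $G$ ranges over bounded open sets. If $\Omega$ is strictly star-shaped, then
\[
\omega^*(\Omega)=\gamma(\Omega).
\]
In that case, \eqref{eq:plant} is mean-square exponentially stabilizable if and only if $\gamma(\Omega)<0$, and every rate $\omega>\gamma(\Omega)$ is achieved by a controller of the form given in Section~\ref{sec:design}.
\end{theorem}

\begin{remark}
The matrices $\Sigma_i$ enter $\gamma$ only through their diagonal blocks $\Sigma_{ik}$. Couplings between different families therefore affect the constant in \eqref{eq:rate}, but not the optimal rate. The lower bound in \eqref{eq:bounds} puts no restriction on the size of the control. It remains valid if part of the boundary is reflecting or is coupled to an ODE, since the resulting solutions are still controlled trajectories.
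\end{remark}

\begin{remark}\label{rem:control}
Consider a diagonal transport system in a convex domain with outer normal $\nu$. The control is then the trace of each component of $Mf$ on its inflow boundary $\{v\cdot\nu<0\}$. Each characteristic crosses that set at most once, so the trace is square integrable for $|v\cdot\nu|\,dS\,dt$. Its mean-square norm over one period is bounded by a multiple of $\|f\|$ at the start of the period.

For general systems, the control can also be realized without traces. Let $\Omega$ be strictly star-shaped, apply the theorem in $z\Omega$ with $z>1$, and multiply the trajectory by a cutoff supported in $z\Omega$ and equal to $1$ near $\overline\Omega$. This gives the solution of the Cauchy problem in $\R^d$ with an adapted $L^2$ force supported in $z\Omega\setminus\overline\Omega$. State and force obey \eqref{eq:rate} for any $\omega>\gamma(z\Omega)$, and $\gamma(z\Omega)\to\gamma(\Omega)$ as $z\downarrow1$.
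\end{remark}

\subsection{Lyapunov analysis of the closed loop}

We will show that $\|y\|_*^2$ is a Lyapunov functional at the sampling times. The main estimate is the following.

\begin{lemma}\label{lem:upper}
Fix $T=J\tau$. For every $\delta_1>0$ there is $C_1$ such that, for all $i$ and $f\in L^2(\R^d;\C^n)$,
\[
\E_i\|\Psi f\|^2\le\big(3nN_G(T)+\delta_1\big)\|f\|^2+C_1\int\frac{|\hat f(\xi)|^2}{\jb{g(\xi)}}\,d\xi.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: localization in frequency.} Take $\psi_1\in C_c^\infty(B_1)$ with $\|\psi_1\|=1$. For $\rho\ge1$, put $\psi=\rho^{-d/2}\psi_1(\cdot/\rho)$ and $f_\xi=\psi(D-\xi)f$. Then
\[
\int\|f_\xi\|^2d\xi=\|f\|^2,\qquad \|f_\xi\|_\xi\le\jb\rho^2\|f_\xi\|.
\]
Let $\check\psi$ be the convolution kernel of $\psi(D)$. Plancherel's theorem in $\xi$ gives
\[
\int\big\|[\psi(D-\xi),\chi]f\big\|^2d\xi=(2\pi)^d\iint|\check\psi(x-x')|^2|\chi(x)-\chi(x')|^2|f(x')|^2\,dx\,dx'\le\frac C{\rho^2}\|f\|^2.
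\]
The propagators commute with $\psi(D-\xi)$. Commuting this operator through \eqref{eq:Psi}, we obtain
\begin{equation}\label{eq:step1}
\int\|(\Psi f)_\xi-\Psi f_\xi\|^2d\xi\le\frac{C^{m+1}}{\rho^2}\|f\|^2,
\end{equation}
with $C$ independent of $\rho$.

\emph{Step 2: passage to rays.} Let $\Psi_\xi$ be given by \eqref{eq:Psi} with $\Phi_\xi$ in place of $\Phi$. Multiplication by $\chi$ is bounded for $\|\cdot\|_\xi$, uniformly in $\xi$. Lemma~\ref{lem:GO} and telescoping give
\begin{equation}\label{eq:step2}
\|(\Psi-\Psi_\xi)f_\xi\|\le\frac{C^{m+1}\jb\rho^2}{\jb{g(\xi)}}\|f_\xi\|.
\end{equation}
Almost surely no jump occurs at a multiple of $\tau$, and then
\[
\Psi_\xi u=\sum_\bk(w_\bk a_\bk u)(\cdot-s_\bk),\qquad w_\bk(x)=\prod_{j=0}^J\chi\big(x+s_\bk(j\tau)\big).
\]
By the choice of $\chi$ and $\tau$, we have $0\le w_\bk(x)\le\one_{\{x+\Gamma_\bk\subset G\}}$.

\emph{Step 3: averaging.} Group the rays according to their last label. There are at most $n$ groups, so
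\[
\|\Psi_\xi f_\xi\|^2\le n\sum_l\Big\|\sum_{\bk:\,k_m=l}(w_\bk a_\bk f_\xi)(\cdot-s_\bk)\Big\|^2.
\]
Expand the squares. By \eqref{eq:gamma}, the terms with $\bk=\bk'$ have total expectation at most $N_G(T)\|f_\xi\|^2$. The remaining terms belong to crossed pairs. Write $f_\xi=e^{\ii\xi\cdot x}u$. The term of the pair $(\bk,\bk')$ is
\[
e^{\ii\xi\cdot(s_{\bk'}-s_\bk)}\big((w_\bk a_\bk u)(\cdot-s_\bk),\,(w_{\bk'}a_{\bk'}u)(\cdot-s_{\bk'})\big).
\]
This inner product is bounded and Lipschitz in the durations, with constant $C^{m+1}\|u\|_{H^1}^2\le C^{m+1}\jb\rho^2\|f_\xi\|^2$. Lemma~\ref{lem:dephasing} therefore yields
\begin{equation}\label{eq:step3}
\E_i\|\Psi_\xi f_\xi\|^2\le\Big(nN_G(T)+\frac{C\jb\rho^2}{\jb{g(\xi)}}\Big)\|f_\xi\|^2.
\end{equation}

Combining \eqref{eq:step1}--\eqref{eq:step3}, we find
\[
\E_i\|\Psi f\|^2\le\Big(3nN_G(T)+\frac C{\rho^2}\Big)\|f\|^2+C_\rho\int\frac{\|f_\xi\|^2}{\jb{g(\xi)}}\,d\xi.
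\]
Since $g$ is Lipschitz, the last integral is at most $C_\rho'\int|\hat f|^2\jb g^{-1}d\xi$. It remains to choose $\rho$ with $C/\rho^2\le\delta_1$.
\end{proof}

\subsection{The obstruction for nonanticipative controls}

\begin{lemma}\label{lem:lower}
If $\omega$ is achievable and $G\Subset\Omega$ is open, then $\omega\ge\gamma(G)$.
\end{lemma}

\begin{proof}
Choose $\varepsilon$ with $G_{3\varepsilon}\subset\Omega$, and $\chi_0\in C_c^\infty(\Omega)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $G_{2\varepsilon}$. If $y$ is a controlled trajectory, then $\chi_0y$ solves \eqref{eq:plant} in $\R^d$ with the additional source
\[
F(t)=A_{\alpha(t)}(\nabla\chi_0)\,y(t).
\]
This source is adapted, vanishes in $G_{2\varepsilon}$, and satisfies $\|F(t)\|\le C\|y(t)\|$.

\emph{Step 1: the test function.} Fix $T$ with $N_G(T)>0$; if there is no such $T$, then $\gamma(G)=-\infty$. Let $\chi_1$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $G$ and to $0$ outside $G_\varepsilon$. For $x_0\in G$ and a ray on $[0,T]$, put
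\[
w_\bk=\min_{0\le\sigma\le T}\chi_1\big(x_0+s_\bk(\sigma)\big).
\]
This weight is Lipschitz in the durations with constant $C^{m+1}$, and it equals $1$ when $x_0+\Gamma_\bk\subset G$. By \eqref{eq:gamma}, we can choose $i$, $x_0$, $\theta$ and a unit vector $e$ such that
\[
N:=\E_i\sum_\bk w_\bk|a_\bk e|^2>\tfrac12N_G(T).
\]
The number $N$ is continuous in $\theta$, so we may assume that $g(\theta)>0$.

Let $\xi=R\theta$, so that $g(\xi)=Rg(\theta)\to\infty$ as $R\to\infty$. Take $\phi\in C_c^\infty(B_\varepsilon)$ with $\|\phi\|=1$, and define
\[
p(x)=e^{\ii\xi\cdot x}\phi(x-x_0)\,e,\qquad
\zeta=\sum_\bk w_\bk\,\Pi_{\alpha(T)k_m}^*a_\bk\,p(\cdot-s_\bk).
\]
Then $\|\zeta\|_\xi\le C^{m+1}$, uniformly in $R$. Group the rays by their last label and apply Lemma~\ref{lem:dephasing} to the crossed pairs, as in Step 3 of Lemma~\ref{lem:upper}. Since $w_\bk^2\le w_\bk$, this gives
\begin{equation}\label{eq:zeta}
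\E_i\|\zeta\|^2\le C_0N+O(1/R),\qquad C_0=n\max_{j,k,\theta}\|\Pi_{jk}(\theta)\|^2.
\end{equation}
Here and below, the constants in $O(1/R)$ may depend on everything except $R$ and $t$.

\emph{Step 2: duality.} Let $y$ be a controlled trajectory with $y_0=p$ and initial mode $i$ that satisfies \eqref{eq:rate}. Duhamel's formula and the adaptedness of $F$ give
\begin{equation}\label{eq:duality}
\E_i(\chi_0y(T),\zeta)=\E_i(p,\eta(0))+\E_i\int_0^T(F(t),\eta(t))\,dt,\qquad \eta(t)=\E_i\big[\Phi(T,t)^*\zeta\,\big|\,\mathcal F_t\big].
\end{equation}
By Lemma~\ref{lem:GO}, replacing $\Phi$ by $\Phi_\xi$ changes $\eta(t)$ by $O(1/R)$ in mean square.

Split each ray $\bk$ into its part $\bk^-$ on $[0,t]$ and its part $\bk^+$ on $[t,T]$. Then
\[
\Phi_\xi(T,t)^*\zeta=\sum_{\bk,\bk'}w_\bk\,a_{\bk'}^*\,a_{\bk^+}a_{\bk^-}\,p\big(\cdot-s_{\bk^-}-s_{\bk^+}+s_{\bk'}\big).
\]
Here $\bk'$ runs over the rays on $[t,T]$ that have the same last label as $\bk^+$, because the projections in $\zeta$ remove the other terms.

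Condition on $\mathcal F_t$ and fix $\bk^-$. Each term is the product of $e^{\ii\xi\cdot(s_{\bk'}-s_{\bk^+})}$ and an $L^2$-valued function of the future durations. That function is bounded and Lipschitz with constant $C^{m+1}$, where $m$ counts all jumps in $[0,T]$, uniformly in $R$. By the Markov property and Lemma~\ref{lem:dephasing}, the crossed pairs $(\bk^+,\bk')$ contribute $O(1/R)$ in mean square. Only the terms with $\bk'=\bk^+$ remain, and hence
\begin{equation}\label{eq:eta}
\eta(t)=\E_i\Big[\sum_\bk w_\bk\,a_{\bk^+}^*a_\bk\,p\big(\cdot-s_\bk(t)\big)\,\Big|\,\mathcal F_t\Big]+O(1/R)
\end{equation}
in mean square, uniformly in $t\in[0,T]$.

\emph{Step 3: conclusion.} If $w_\bk\ne0$, then $x_0+s_\bk(t)\in G_\varepsilon$. So the main term in \eqref{eq:eta} vanishes outside $G_{2\varepsilon}$ and is orthogonal to $F(t)$. By \eqref{eq:rate}, $\E_i\|F(t)\|^2$ is bounded on $[0,T]$ uniformly in $R$. The integral in \eqref{eq:duality} is therefore $O(1/R)$. At $t=0$, formula \eqref{eq:eta} gives $\E_i(p,\eta(0))=N+O(1/R)$.

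Apply the Cauchy--Schwarz inequality to the left side of \eqref{eq:duality}, use \eqref{eq:rate} and \eqref{eq:zeta}, and let $R\to\infty$. We get
\[
N\le\big(Ce^{\omega T}\big)^{1/2}(C_0N)^{1/2},
\]
where $C$ is the constant of \eqref{eq:rate}. Thus $N_G(T)\le2CC_0e^{\omega T}$. Neither constant depends on $T$, so $\gamma(G)\le\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound in \eqref{eq:bounds} is Lemma~\ref{lem:lower}. For the upper bound, let $G\Supset\Omega$ and $\omega>\gamma(G)$. Fix $\varepsilon$, $\chi$ and $\tau$ as in Section~\ref{sec:design}, and make the remaining choices in the following order.
\begin{enumerate}
\item Choose $T=J\tau$ so large that $3nN_G(T)\le e^{\omega T}/3$.
\item Apply Lemma~\ref{lem:upper} with $\delta_1=e^{\omega T}/3$, and let $C_1$ be the resulting constant.
\item Take the filter $M$ of Lemma~\ref{lem:filter} with $\delta=e^{\omega T}/(3C_1)$.
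\end{enumerate}
The function $f=\mathcal Ly_0$ has the form $Mp$ with $p\in L^2(\Omega;\C^n)$, so \eqref{eq:filter} applies to it. Since $y(T)=(M\Psi f)|_\Omega$, property \eqref{eq:minimal} and Lemma~\ref{lem:upper} give
\begin{equation}\label{eq:contraction}
\E_i\|y(T)\|_*^2\le\E_i\|\Psi f\|^2\le e^{\omega T}\|f\|^2=e^{\omega T}\|y_0\|_*^2.
\end{equation}
By the Markov property, $\E_i\|y(jT)\|_*^2\le e^{j\omega T}\|y_0\|_*^2$ for all $j\in\mathbb N$. Between sampling times, the bounds of Lemma~\ref{lem:GO} give $\E_i\|y(t)\|^2\le C\,\E_i\|y(jT)\|_*^2$. Hence $\omega$ is achievable, and \eqref{eq:bounds} is proved.

If $\Omega$ is strictly star-shaped, take $G=z\Omega$ with $z<1$ and with $z>1$ in \eqref{eq:bounds}, and let $z\to1$. Lemma~\ref{lem:cont} completes the proof.
\end{proof}

\begin{remark}
The only equation to be solved in the design is $Pp=y$, and it does not involve the current mode. It need not be solved exactly. Consider a diagonal system in a convex domain, and replace $\mathcal L$ by an operator at distance $\varepsilon'$ in operator norm. On each period, the plant state then differs from $(Mf)|_\Omega$ by a solution with zero inflow and initial norm $O(\varepsilon')\|y(jT)\|$. The factor $e^{\omega T}$ in \eqref{eq:contraction} becomes $e^{\omega T}+O(\varepsilon')$.
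\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Transport PDEs coupled with a distributed Markov-jump ODE}

Consider the system
\begin{equation}\label{eq:pdeode}
\begin{cases}
\partial_tu_k+v_{\alpha(t)k}\cdot\nabla u_k=\big(S_{\alpha(t)}u+C_{\alpha(t)}X\big)_k,&k=1,\dots,n_1,\\
\partial_tX=F_{\alpha(t)}X+B_{\alpha(t)}u,
\end{cases}
\end{equation}
in $\Omega$, with $X(x,t)\in\R^{n_0}$. Let $\gamma_X$ be the mean-square growth rate of the ODE $\dot X=F_{\alpha(t)}X$. It is the spectral abscissa of the finite-dimensional operator
\[
(h_i)_i\longmapsto\Big(F_i^*h_i+h_iF_i+\sum_{j\ne i}q_{ij}(h_j-h_i)\Big)_i;
\]
see \cite{CFT}. We put $\gamma_X=-\infty$ if there is no ODE. Let $\gamma_k$ be the exponential growth rate of
\[
\sup_{i,\,x\in\Omega}\E_i\Big[\exp\Big(2\int_0^t(S_{\alpha(\sigma)})_{kk}\,d\sigma\Big)\,\one_{\{x+\int_0^{t'}v_{\alpha(\sigma)k}\,d\sigma\in\Omega\ \text{for all }t'\le t\}}\Big].
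\]

\begin{corollary}
Let $\Omega$ be bounded and strictly star-shaped. Suppose that in each mode the velocities $v_{i1},\dots,v_{in_1}$ are distinct and nonzero. Then the optimal rate of \eqref{eq:pdeode} is $\max(\gamma_X,\gamma_1,\dots,\gamma_{n_1})$. If moreover $0\notin\operatorname{conv}\{v_{1k},\dots,v_{rk}\}$ for each $k$, then it equals $\gamma_X$.
\end{corollary}

\begin{proof}
Assumption~\ref{ass} holds with the coordinate projections, where $X$ forms one family of velocity zero. These projections are the same in all modes. A ray with nonzero amplitude therefore keeps its label, and \eqref{eq:gamma} splits into the stated quantities. Under the last hypothesis, the velocities $v_{1k},\dots,v_{rk}$ lie in an open half-space. Every ray with label $k$ then leaves $\Omega$ in bounded time, so $\gamma_k=-\infty$.
\end{proof}

For $d=1$, the last hypothesis says that each speed keeps its sign, which is the usual assumption. With both ends actuated and no ODE, every decay rate is then achievable, whatever the size of the jumps and couplings.

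\subsection{Acoustic waves in a switching medium}

Let $d\ge2$, and consider
\begin{equation}\label{eq:acoustics}
\partial_t\begin{pmatrix}\varrho\\ \mathbf u\end{pmatrix}
+(V_\alpha\cdot\nabla)\begin{pmatrix}\varrho\\ \mathbf u\end{pmatrix}
+c_\alpha\begin{pmatrix}Z_\alpha^{-1}\operatorname{div}\mathbf u\\ Z_\alpha\nabla\varrho\end{pmatrix}
=\Sigma_\alpha\begin{pmatrix}\varrho\\ \mathbf u\end{pmatrix},
\end{equation}
with mean flow $V_i\in\R^d$, sound speed $c_i>0$ and impedance $Z_i>0$. There are two acoustic families, with velocities $V_i\pm c_i\theta$ and eigenvectors $e_i^\pm=(Z_i^{-1/2},\pm Z_i^{1/2}\theta)$. There is also a vortical family, with velocity $V_i$ and eigenspace $\{0\}\times\theta^\perp$. Assumption~\ref{ass} holds.

\begin{corollary}
Let $\Omega$ be bounded and convex, with diameter $L$.
\begin{enumerate}
\item Suppose that $Z_i$ does not depend on $i$, that $|V_i|<c_i$ for all $i$, and that $0\notin\operatorname{conv}\{V_1,\dots,V_r\}$. Then $\omega^*(\Omega)=-\infty$ for all $\Sigma_i$ and all transition rates.
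\item Suppose that $r=2$, $q_{12}=q_{21}=q>0$, $V_i=0$, $c_i=1$, $Z_1\ne Z_2$, and $\Sigma_i=\operatorname{diag}(0,-bI_d)$ with $b>0$. Define $\kappa>0$ and $\vartheta\in[0,\pi)\cup\ii(0,\infty)$ by
\[
\kappa=q\,\frac{(Z_1-Z_2)^2}{4Z_1Z_2},\qquad \frac{\sin\vartheta}{\vartheta}=\frac1{\kappa L}.
\]
Then $\omega^*(\Omega)=\max\{-2b,\ \kappa(1-\cos\vartheta)-b\}$. In particular, if $b<2\kappa$, the system is mean-square exponentially stabilizable if and only if
\[
L<\frac{\arccos(1-b/\kappa)}{\sqrt{b(2\kappa-b)}}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In case (1), the projections do not depend on the mode, so rays keep their labels. An acoustic ray advances in the direction $\pm\theta$ at speed at least $\min_i(c_i-|V_i|)$. The vortical velocities lie in an open half-space. Hence $N_\Omega(t)=0$ for large $t$.

In case (2), the vortical family does not mix with the others and contributes $-2b$. Put $\beta=\kappa/q$. At a jump, $e_i^\pm$ becomes a combination of $e_j^\pm$ and $e_j^\mp$, whose coefficients have squares $1+\beta$ and $\beta$. An acoustic ray stays on a chord of $\Omega$. On a chord of length $l$, equation \eqref{eq:kinetic} reduces to
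\[
\partial_th^\pm=\pm\partial_sh^\pm+(\kappa-b)h^\pm+\kappa h^\mp,\qquad h^+(t,l)=h^-(t,0)=0.
\]
Let $\gamma_l$ be the growth rate of this problem, and define $\vartheta$ with $l$ in place of $L$. Direct substitution shows that
\[
h^-(s)=\frac{\sin(\vartheta s/l)}{\vartheta},\qquad h^+(s)=h^-(l-s)
\]
is an eigenfunction with eigenvalue $\gamma^0(l)=\kappa(1-\cos\vartheta)-b$. For $\vartheta=0$ we take the limit $h^-(s)=s/l$.

This eigenfunction is bounded, and it is bounded below by a positive constant on each compact subinterval of $(0,l)$. Positivity of the semigroup gives $\gamma_{l'}\le\gamma^0(l)\le\gamma_l$ for $l'<l$. Since $\gamma^0$ is continuous, $\gamma_l=\gamma^0(l)$. The supremum of the chord lengths is $L$, so the acoustic rays contribute $\gamma^0(L)$. Finally, $\gamma^0$ is increasing, and it vanishes when $\cos\vartheta=1-b/\kappa$. This gives the threshold.
\end{proof}

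In case (2), each frozen mode has optimal rate $-2b$, and the two modes may be arbitrarily close. Yet the critical diameter behaves like $1/\kappa$ as $q\to\infty$. For noncommuting principal parts, a bound on the size of the jumps alone therefore cannot guarantee stabilizability.

\section{Conclusions and open problems}\label{sec:conclusions}

For Markov-jump hyperbolic systems with spatially constant coefficients and distinct group velocities, controlled on the whole boundary of a strictly star-shaped domain, the optimal mean-square rate is the growth rate of a deterministic kinetic equation. Stabilizability is decided by the energy of the rays that the jumps keep inside the domain.

The construction uses a filter that commutes with all modes. Spatially varying coefficients, reflecting walls and lumped ODEs break this symmetry, and we have not determined the optimal rate in their presence. Conical eigenvalue crossings, excluded by Assumption~\ref{ass}, are not treated either. Our controller observes the mode and the full state, and its overshoot constant can be very large. Finding the best overshoot, and the best rate under boundary measurements only, are natural next problems.

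\appendix
\section{Continuity of the kinetic rate under dilations}\label{app}

We prove Lemma~\ref{lem:cont} using two facts from potential theory. First, the logarithm of the spectral radius of a holomorphic family of bounded operators is subharmonic or identically $-\infty$. This is Vesentini's theorem \cite[Section 6.4]{Ran}. Second, a segment is non-thin at its endpoints \cite[Section 3.8]{Ran}. In particular, a subharmonic function $U$ on $\C$ satisfies $U(1)=\limsup_{z\uparrow1}U(z)$ along the real axis.

Expand $\mathcal S_\Omega(1)$ as a series over the number $m$ of jumps, using \eqref{eq:semigroup} and the density \eqref{eq:density}. For $z\in\C$, let $\mathcal S^z$ be obtained from this series by multiplying all the $q_{ij}$, $\Sigma_{ik}$ and $\Sigma_{ik}^*$ by $z$. The $m$-th term is entire in $z$ and has norm at most $e^{C|z|}C^{m+1}|z|^m/m!$. Hence $\mathcal S^z$ is an entire operator-valued function. Let $U(z)$ be the logarithm of its spectral radius.

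For $z>0$, the change of variables $t_j\mapsto zt_j$, $x\mapsto zx$ conjugates $\mathcal S^z$ to $\mathcal S_{z\Omega}(z)$. Therefore
\[
U(z)=z\,\gamma(z\Omega),\qquad z>0.
\]
If $U\equiv-\infty$, there is nothing to prove. Otherwise, note that $z\mapsto\gamma(z\Omega)$ is nondecreasing, because $\Omega$ is star-shaped. Upper semicontinuity of $U$ then gives continuity from the right at $z=1$, and non-thinness gives continuity from the left. \qed

\end{document}
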